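# THE MAXIMUM PRINCIPLE FOR SEMILINEAR PARABOLIC EQUATIONS WITH ARBITRARY TARGETS: TRUE IN ONE SPACE DIMENSION, FALSE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of $y_t=Ay+f(t,x,y,u)$ with pointwise control constraints and a target condition $y(T)\in Y$. We prove a theorem of Kuhn–Tucker type in which the interior condition on the target is replaced by an estimate for adjoint states before time $T$. In one space dimension the estimate holds as soon as the control has some effect in every terminal time interval. Then every optimal control, and every time optimal control of an autonomous system, satisfies a nontrivial maximum principle, whatever the target. This includes bang-bang controls with arbitrary measurable switching sets. The adjoint state may be unbounded at $T$. In the ball of any dimension $m\ge2$ the fixed-time statement is false, already for $y_t=\Delta y+c(t,x)y+u$, $|u|\le1$, with $c$ smooth and arbitrarily small.

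**1. Introduction.** Let $\Omega\subset\mathbb R^m$ be a bounded $C^2$ domain and let
$$Ay=\sum\partial_j(a_{jk}\partial_ky)+\sum b_j\partial_jy+cy$$
be uniformly elliptic, with $a_{jk}=a_{kj}\in C^2$, $b_j\in C^1$ and $c\in C$ on $\bar\Omega$. The boundary condition is of Dirichlet type or of conormal (Robin) type with a $C^1$ coefficient. The state space $E$ is $C(\bar\Omega)$ or, in the Dirichlet case, its subspace of functions vanishing on $\partial\Omega$. In $Q=(0,T)\times\Omega$ we consider
$$y_t=Ay+f(t,x,y,u(t,x)),\qquad y(0)=y^0\in E.\tag{1.1}$$
Controls are the measurable maps from $Q$ into a separable metric space $U$. A control $\bar u$, with trajectory $\bar y$, is *optimal* if it minimizes
$$J(u)=\int_Qf_0(t,x,y,u)\,dx\,dt\quad\text{subject to}\quad y(T)\in Y,\tag{1.2}$$
where $Y\subset E$ is arbitrary. It is *time optimal* if $f$ is independent of $t$, $\bar y(T)\in Y$, and no trajectory meets $Y$ at an earlier time.

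Throughout, $f,f_0,\partial_yf,\partial_yf_0$ are measurable in $(t,x)$, continuous in $(y,u)$, and bounded when $y$ is bounded. The control may act only on a measurable part of $Q$.

A *multiplier* for $\bar u$ is a pair $(\mu,z)\ne(0,0)$, with $\mu\ge0$ and $z$ continuous in $[0,T)\times\bar\Omega$, such that
$$-z_t=A'z+\bar az+\mu\bar a_0,\tag{1.3}$$
$$\mu f_0(t,x,\bar y,\bar u)+zf(t,x,\bar y,\bar u)=\min_{v\in U}\{\mu f_0(t,x,\bar y,v)+zf(t,x,\bar y,v)\}\quad\text{a.e.}\tag{1.4}$$
Here $A'$ is the formal adjoint with the adjoint boundary condition, and $\bar a,\bar a_0$ are $\partial_yf,\partial_yf_0$ evaluated along $(\bar y,\bar u)$.

Fattorini [F1] derived the maximum principle in $E$ from an extension of Frankowska's Kuhn–Tucker theorem. His multiplier is nontrivial when the target is large, for instance convex with interior points or a manifold of finite codimension. The time optimal problem in $E$ with a point target was left open there. The later theory [LY], [LLZ], [LLZZ] rests on finite codimension conditions, which fail for the heat equation with fixed endpoint [LLZ]. For linear equations one can admit adjoint states defined only for $t<T$; see [F4], [KW], [WWXZ], from which we take this notion. Singular extremals of abstract linear systems are studied in [F3].

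We determine the dimensions in which the condition on the target can be dropped altogether.

- If $m=1$ and the control has some effect in every interval $(t,T)$, every optimal control has a multiplier, and every time optimal control has one with $\mu=0$ (Theorem 5.1). Nothing is assumed about $Y$, about the regularity of $\bar u$, or about its distance from the constraints.
- If $m\ge2$ and $\Omega$ is a ball, there are linear problems (1.2) with smooth coefficients and control in all of $Q$ whose optimal control has no multiplier, even locally (Theorem 5.2).

Observability from measurable sets with bounded potentials is now known for $m=1$ [Z] and for every $m$ [WZ]. It applies where the control can be varied in both directions. A control that saturates its constraints can be varied in only one, and the problem becomes one about the *signs* of adjoint states. In §3 we show that for $m=1$ rapidly decaying solutions have balanced signs, a parabolic relative of the quasi-symmetry theorem of [DF]. In §4 we show that for $m\ge2$ their signs can be almost arbitrary after a small change of the potential.

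**2. A theorem of Kuhn–Tucker type.** Here $m$ is arbitrary. Let $M$ bound $|\partial_yf|$ and $|\partial_yf_0|$ for $|y|\le\|\bar y\|_\infty+1$. Let $\mathcal A$ be the set of triples $(\mu,\zeta,z)$ with $\mu\ge0$, $\zeta\in E^*$ and
$$-z_t=A'z+az+\mu a_0,\qquad z(T)=\zeta,\tag{2.1}$$
for some coefficients with $|a|,|a_0|\le M$. Let $\mathcal A_n$ be the subset where they can be chosen with $\|a-\bar a\|_{L^1}+\|a_0-\bar a_0\|_{L^1}\le1/n$.

We use the following standard facts (see [F2], [LSU]). For $t<t'<T$, the solutions of (2.1) with $\mu+\|z(t')\|_{L^1}\le1$ form a precompact set in $C([0,t]\times\bar\Omega)$. Also $\|z(t)\|_{L^1}\le C(\mu+|\zeta|)$ and $\|z(t)\|_\infty\le C(\mu+\|z(t')\|_\infty)$. If $h_t=Ah+ah+g$ for $t>t_0$, with $g$ bounded, and $r>1+m/2$, then $\|h\|_\infty\le C(\|h(t_0)\|_\infty+\|g\|_{L^r})$ and
$$\langle\zeta,h(T)\rangle+\mu\int_{t_0}^T\!\!\int a_0h=\int z(t_0)h(t_0)+\int_{t_0}^T\!\!\int zg.\tag{2.2}$$

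Fix any closed convex set $Y_0$ with $\bar y(T)\in Y_0\subset Y$; a single point is allowed. Put $\sigma(\zeta)=\sup_{\eta\in Y_0}\langle\zeta,\eta-\bar y(T)\rangle\in[0,\infty]$.

Let $v_0=\bar u$ and let $v_2,v_3,\dots$ be dense in $U$. Let $v_1(t,x)$ be the first $v_j$, $j\ge2$, that changes the value of $f(t,x,\bar y,\bar u)$, or $\bar u(t,x)$ if there is none. Define
$$\gamma_j=f(t,x,\bar y,v_j)-f(t,x,\bar y,\bar u),$$
define $\gamma_j^0$ likewise from $f_0$, and put $H_j=z\gamma_j+\mu\gamma^0_j$. With $Q_n=(T/2n,T)\times\Omega$, set
$$N=\mu+\|z(T/2)\|_\infty,\qquad d_n=\sigma(\zeta)+\int_{Q_n}\max_{0\le j\le n}(-H_j).$$
Since $H_0=0$, we have $0\le d_1\le d_2\le\cdots$. Our hypothesis is:

**(C)** For each $t<T$ there is $C(t)$ such that $\|z(t)\|_\infty\le C(t)(N+d_1)$ on $\mathcal A$.

**Theorem 2.1.** *Let $\bar u$ be optimal or time optimal, and assume* (C). *Then $\bar u$ has a multiplier $(\mu,z)$, with $\mu=0$ in the time optimal case. It satisfies the following transversality condition: there are $(\mu_n,\zeta_n,z_n)\in\mathcal A_n$ with*
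$$\sigma(\zeta_n)\to0,\qquad\mu_n\to\mu,\qquad z_n\to z\ \text{ uniformly in }[0,t]\times\bar\Omega\text{ for each }t<T.\tag{2.3}$$

*Proof.* In the time optimal case we take $f_0=0$ and use only triples with $\mu=0$.

Suppose first that each $\mathcal A_n$ contains a triple with $N=1$ and $d_n<1/n$. By (C) and smoothing, a subsequence satisfies (2.3). The limit solves (1.3), has $N=1$, and satisfies $H_j\ge0$ a.e. for every $j$. This gives (1.4).

Otherwise there is an $n$ such that, writing $d=d_n$,
$$N\le nd\quad\text{on }\mathcal A_n.\tag{2.4}$$
We show that this contradicts optimality.

By (2.4) and (C), the triples in $\mathcal A_n$ with $d\le1$ have bounded $\mu$, and their $z$ are bounded and equicontinuous in each $[0,t]\times\bar\Omega$. The $\gamma_j,\gamma_j^0$ are bounded. So, up to a null set, $Q_n$ splits into countably many sets $G_i$ of positive measure such that
$$\operatorname{osc}_{G_i}H_j\le d/(8|Q|)\qquad(j\le n)\tag{2.5}$$
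for every triple in $\mathcal A_n$.

Choose measurable maps $\pi_i:G_i\to[0,1)$ that carry normalized measure to Lebesgue measure. Let $\Theta$ be the compact convex set of arrays $\theta_{ij}\ge0$ with $\sum_{j=0}^n\theta_{ij}=1$ for each $i$, in the product topology. Fix a small $\rho>0$. Divide $[0,\rho)$ into consecutive intervals of lengths $\rho\theta_{i0},\dots,\rho\theta_{in}$, and let $G_{ij}$ be their preimages under $\pi_i$. Put $u_\theta=v_j$ on $G_{ij}$ and $u_\theta=\bar u$ elsewhere.

Let $\bar y+h$ be the trajectory of $u_\theta$ that starts from $y^0$ at time $t_0$. Here $t_0=0$ for problem (1.2), while $t_0\in(0,T/2n)$ is small in the time optimal case. Then
$$h_t=Ah+ah+\sum_{i,j}\gamma_j1_{G_{ij}},\qquad a=\int_0^1\partial_yf(t,x,\bar y+rh,u_\theta)\,dr.$$
Define $a_0$ likewise from $f_0$, and put $a=\bar a$ for $t<t_0$. If $\rho$ and $t_0$ are small, then for all $\theta$ the function $h$ exists up to time $T$, $|h|\le1$, and $(a,a_0)$ is within $1/n$ of $(\bar a,\bar a_0)$. Since $|\{u_\theta\ne u_{\theta'}\}|\to0$ as $\theta'\to\theta$, both $h$ (in the supremum norm) and $(a,a_0)$ (in $L^1$) depend continuously on $\theta$.

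Let $(\mu,\zeta)$ range over $[0,1]\times\{|\zeta|\le1\}$ with the weak\* topology, again with $\mu=0$ in the time optimal case. Define
$$\Pi(\theta,\mu,\zeta)=\langle\zeta,h(T)\rangle-\rho\sigma(\zeta)+\mu\big(J(u_\theta)-J(\bar u)+\rho/4n\big).$$
Let $z$ solve (2.1) with the coefficients belonging to $\theta$. To $(\theta,\mu,\zeta)$ assign all $(\theta',\mu',\zeta')$ such that

- $(\mu',\zeta')$ maximizes $\Pi(\theta,\cdot,\cdot)$;
- $\theta'_{ij}=0$ unless $j$ minimizes $\int_{G_i}H_j$ over $0\le j\le n$.

The values are nonempty and convex. The graph is closed: $\sigma$ is lower semicontinuous, and $\int_{G_i}H_j$ is jointly continuous by (2.2) with $g=\gamma_j1_{G_i}$. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

At this point $\Pi\ge0$, so $d<\infty$. By (2.5) and the choice of $\theta$,
$$\sum_{i,j}\int_{G_{ij}}H_j\le\rho\int_{Q_n}\min_jH_j+\rho d/4.$$
Together with (2.2) and (2.4), this yields
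$$\Pi\le\int z(t_0)h(t_0)-\rho d+\frac{\rho d}4+\frac{\rho d}4\le\Big(Cn\|h(t_0)\|_\infty-\frac\rho2\Big)d\le0,$$
provided $t_0$ is small in terms of $\rho$. On the other hand,
$$\Pi=\max\Pi(\theta,\cdot,\cdot)=\operatorname{dist}\big(h(T),\rho(Y_0-\bar y(T))\big)+\big(J(u_\theta)-J(\bar u)+\rho/4n\big)^+,$$
without the last term in the time optimal case. Hence $\bar y(T)+h(T)\in Y_0$. For (1.2) we also get $J(u_\theta)<J(\bar u)$. In the time optimal case a translation in time reaches $Y$ at time $T-t_0$. Both are contradictions. ∎

The proof combines spatially distributed spike variations [LY] with the fixed point method of semilinear controllability [FPZ]. The next result shows that Theorem 2.1 contains the classical conclusion for large convex targets.

**Proposition 2.2.** *Suppose $Y_0+Z$ has an interior point for some compact $Z\subset E$. Then* (C) *holds, and the multiplier has a final value $z(T)=\zeta\in E^*$ with $\sigma(\zeta)=0$.*

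*Proof.* It suffices to prove $|\zeta|\le C(N+\sigma(\zeta))$ on $\mathcal A$, and then to take a weak\* limit in (2.3). Suppose $|\zeta_n|=1$ while $N+\sigma(\zeta_n)\to0$. If $B(\eta_0,r)\subset Y_0+Z$, then
$$r\le\sigma(\zeta_n)+\max_{\eta\in Z}\langle\zeta_n,\eta+\bar y(T)-\eta_0\rangle.$$
So a subsequence has a weak\* limit $\zeta\ne0$. Taking a weak\* limit of the coefficients too, we obtain a solution of (2.1) with $\mu=0$, $z(T)=\zeta$ and $z(T/2)=0$. This contradicts backward uniqueness [BT]. ∎

**3. Signs of solutions in one space dimension.** In this section $\|w(t)\|$ is the norm of $L^2(0,1)$.

**Theorem 3.1.** *Let $0<\tau_0<\tau_1$. Let $w_n$ be real strong solutions, 1-periodic in $x$, of*
$$w_t=w_{xx}+b_nw_x+c_nw\quad(0<t\le\tau_1),\qquad|b_n|,|c_n|\le M.$$
*Suppose $\|w_n(\tau_1)\|$ is bounded and $\|w_n(\tau_0)\|\to\infty$. Then there is $\kappa>0$ such that*
$$\liminf_n|G\cap\{w_n>L\}|\ge\kappa|G|$$
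*for every real $L$ and every measurable $G\subset(0,\tau_0)\times(0,1)$.*

The proof reduces to the following statement on short time intervals. Points are written $p=(s,x)$.

**Lemma 3.2.** *Let $k\to\infty$ along a sequence and put $\lambda=k^{1/5}$. Let $u=u_k$ be real and 1-periodic in $x$, and suppose that, uniformly for $|s|\le10$,*
$$2ku_s=u_{xx}+k^2u+bu_x+cu,\quad|b|,|c|\le M,\quad\log\|u(s)\|=o(\lambda),\quad\|u_x(s)\|\le2k\|u(s)\|.\tag{3.1}$$
*Then $\liminf|S\cap\{u>e^{-\lambda}\}|\ge\kappa|S|$ for every rectangle $S\subset[0,1]^2$, with $\kappa>0$ depending at most on $M$.*

*Proof.* Norms without an argument are those of $L^2(\mathbb R^2)$.

*Step 1: a lower bound on discs.* Let $P=\partial_x^2+k^2-2k\partial_s$. For a smooth weight $\psi$ we have $e^{-\psi}Pe^\psi=P_1+P_2$, where
$$P_1=\partial_x^2+k^2+\psi_x^2-2k\psi_s,\qquad P_2=2\psi_x\partial_x+\psi_{xx}-2k\partial_s.$$
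Take $\psi=\lambda\varphi$ with $\varphi$ fixed, and let $v$ be real and supported in a fixed compact set. Integration by parts gives
$$2(P_1v,P_2v)=-4\lambda\int(\varphi_{xx}v_x^2+k^2\varphi_{ss}v^2)+O(k\lambda^2)\|v\|^2,$$
$$\int\varphi_{xx}v_x^2=k^2\int\varphi_{xx}v^2+O(k\lambda\|v\|^2+\|P_1v\|\|v\|).$$
Also $\|v_x\|^2\le2k^2\|v\|^2+\|P_1v\|\|v\|$. If $\varphi_{ss}+\varphi_{xx}<0$ on the compact set, it follows that for large $k$
$$\lambda(k^2\|v\|^2+\|v_x\|^2)\le C\|(P_1+P_2)v\|^2.\tag{3.2}$$

Fix $p_0\in[-1,2]^2$, $0<r<1$ and $\varepsilon>0$. Take $\varphi=-\varepsilon/|p-p_0|$ and $v=\chi ue^{-\psi}$. Here $\chi=1$ for $r/2\le|p-p_0|\le4$, and $\chi$ is supported in $r/4<|p-p_0|<5$.

The left side of (3.2) absorbs the terms containing $b$ and $c$. It is at least $e^{2\varepsilon\lambda/3-o(\lambda)}$, because the annulus $1\le|p-p_0|\le3$ contains a unit square with sides parallel to the axes. The outer cutoff contributes at most $e^{\varepsilon\lambda/2+o(\lambda)}$ to the right side. By the local energy inequality, the inner cutoff contributes at most $Ck^2e^{8\varepsilon\lambda/r}\int_{B(p_0,r)}u^2$. Since $\varepsilon$ is arbitrary,
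$$\int_{B(p_0,r)}u^2\ge e^{-o(\lambda)}.\tag{3.3}$$

*Step 2: Gaussian windows.* Let $W=[-3,4]^2$ and
$$\Psi(y)=\frac{|y|^2}2+\frac1{2\lambda}\log\int_Wu^2e^{-\lambda|p-y|^2}dp.$$
Consider the probability measure on $W$ proportional to $u^2e^{-\lambda|p-y|^2}dp$. Its barycenter is $\beta=\nabla\Psi(y)$ and its covariance matrix is $D^2\Psi(y)/2\lambda$. In particular $\Psi$ is strictly convex.

By (3.1) and (3.3), $\Psi\to|y|^2/2$ pointwise in $(-1,2)^2$. By convexity the convergence is locally uniform, and so is that of the gradients. Hence $\int_S\Delta\Psi\to2|S|$, and eventually $S'=\{y\in S:\Delta\Psi\le8\}$ has measure at least $|S|/2$. (A similar averaging of covariances appears in [WZ].)

*Step 3: the profile in a window.* Fix $y\in S'$. Put $\psi=\lambda|p-y|^2/2$ and $v=C_yue^{-\psi}$, with $C_y>0$ chosen so that $\int_Wv^2=1/\lambda$. By Step 2, $C_y=e^{o(\lambda)}$ uniformly. The covariance has trace at most $4/\lambda$, so more than half the mass of $v^2$ lies in $B(\beta,3\lambda^{-1/2})$.

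Let $0\le\chi\le1$ be a cutoff at this scale, equal to 1 on that disc and supported in $B(\beta,4\lambda^{-1/2})$. On $B(\beta,5\lambda^{-1/2})$ we have $(\psi_s,\psi_x)=(\alpha_1,\alpha_2)+O(\sqrt\lambda)$, where $\alpha=\lambda(\beta-y)$ and $|\alpha|\le\lambda$. The local energy inequality bounds the $L^2$ norm of $v_x$ on the support of $\chi$ by $Ck\lambda^{-1/2}$. Therefore
$$\|P_0(\chi v)\|\le Ck,\qquad P_0=\partial_x^2+2\alpha_2\partial_x+\xi_0^2-2k\partial_s,\quad\xi_0=(k^2-2k\alpha_1)^{1/2}.\tag{3.4}$$

The symbol of $P_0$ is $\xi_0^2-\xi^2+2i(\alpha_2\xi-k\tau)$. Its modulus is at least $ck\delta$, where $\delta$ is the distance from $(\tau,\xi)$ to the two points $\pm(\alpha_2\xi_0/k,\xi_0)$. Thus $\int(\lambda+\delta^2)|\widehat{\chi v}|^2\le C$. The inequalities of Hölder and Hausdorff–Young give $\int(\chi v)^4\le C/\lambda$. Integrating $P_0(\chi v)$ over the plane and using (3.4) gives $\int\chi v=O(k^{-1}\lambda^{-1/2})$.

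So $V(\eta)=(\chi v)(\beta+\eta/\sqrt\lambda)$ is supported in $|\eta|\le4$ and satisfies
$$\int V^2\ge\tfrac12,\qquad\int V^4\le C,\qquad\int V=o(1).$$
This has two consequences. First, $\int|V|\ge c$, hence $\int V^+\ge c/3$, and so $|\{V>c_1\}|\ge c_1$ for a fixed $c_1>0$. Where $V>c_1$ we have $u>c_1/C_y>e^{-\lambda}$. Second, the $L^4$ bound prevents $V^2$ from concentrating in a thin strip. Hence $D^2\Psi(y)\ge c_2I$.

*Step 4.* The map $\nabla\Psi$ is injective, so $|\nabla\Psi(S')|\ge c_2^2|S|/2$. This set lies within $o(1)$ of $S$. Each of its points is the center of a disc of radius $4\lambda^{-1/2}$ that meets $\{u>e^{-\lambda}\}$ in measure at least $c_1/\lambda$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 3.1.* Drop the index $n$ and put $\Lambda=1+\|w_x\|^2/\|w\|^2$. With $F=bw_x+cw$, the usual computation for the Dirichlet quotient [BT] gives
$$\Lambda'\le\frac{\|F\|^2}{2\|w\|^2}\le M^2\Lambda,\qquad(\log\|w\|)'=-\Lambda+O(\sqrt\Lambda).\tag{3.5}$$
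In particular $w(t)$ never vanishes. The hypotheses force $\Lambda(\tau_0)\to\infty$. So $\Lambda\to\infty$ uniformly on $(0,\tau_0]$, and $\|w\|\ge1$ there for large $n$.

The function $g=(e^{-M^2t}\Lambda)^{-1/20}$ is nondecreasing, and $g(\tau_0)\to0$. Fix a compact interval $I\subset(0,\tau_0)$. Call $t_0\in I$ *good* if $|g(t)-g(t_0)|\le|t-t_0|$ for all $t\in(0,\tau_0]$. The good set is closed. By the weak type inequality for the maximal function of $dg$, its complement in $I$ has measure $o(1)$.

For good $t_0$ put $k=\Lambda(t_0)^{1/2}$. Then $\Lambda(t)=k^2+O(k^{11/10})$ for $|t-t_0|\le5/k$. By (3.5),
$$u(s,x)=e^{k^2(t-t_0)}w(t,x)/\|w(t_0)\|,\qquad s=2k(t-t_0),$$
satisfies (3.1), and $\|w(t_0)\|\ge e^{2k}$. For $0\le s\le1$, the inequality $u>e^{-\lambda}$ therefore implies $w>e^k>L$.

Fix an interval $I'\subset(0,1)$. Lemma 3.2 applies to every sequence of good times. So for large $n$ and all good $t_0$, the set $\{w>L\}$ fills at least a proportion $\kappa/2$ of $[t_0,t_0+1/2k)\times I'$. Choosing these time intervals from left to right, we cover the good set by disjoint ones. This proves the assertion for $G=I\times I'$, with $\kappa/2$ in place of $\kappa$. Any $G$ can be approximated in measure by finite unions of disjoint rectangles. ∎

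**4. Construction of solutions with prescribed signs.** In this section $m\ge2$ and $\Omega$ is the unit ball.

**Theorem 4.1.** *Let $c\in C^\infty([0,T]\times\bar\Omega)$ vanish near the lateral boundary, and let $\varsigma:Q\to\{-1,1\}$ be measurable. For every $l$ and $\varepsilon>0$ there are a smooth $V$, vanishing near the lateral boundary, and a smooth solution $w$ of*
$$w_t=\Delta w+(c+V)w,\qquad w|_{\partial\Omega}=0,$$
*such that $\|V\|_{C^l}<\varepsilon$ and $|\{\varsigma w\le0\}|<\varepsilon$.*

We modify an exponential envelope on small scales, realize it by a random sum of beams, and correct a coefficient exactly. This general plan is modelled on the counterexamples to Yau's nodal bound [OA], though no result from there is used. The beams are Hörmander's complex phase solutions [H].

Points are $p=(s,x)\in\mathbb R^{1+m}$. The symbol $\nabla$ acts in $x$, and $D^2$ is the full Hessian. For a real function $\varphi$ and a unit vector $e\in\mathbb R^m$, put
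$$q=1+|\nabla\varphi|^2-\varphi_s,\qquad X=(1,-2\nabla\varphi),\qquad B(e)=D^2\varphi(X,X)+4q\nabla^2\varphi(e,e).$$
A *sheet* is an open set $D$ with a function $\varphi$ smooth near $\bar D$. It is *oscillating* if at each point of $\bar D$ we have $q>0$ and $B(e)>0$ for some $e$. It is *flat* if $\varphi$ is affine and $q=0$.

Fix $r_0<1$ and put $\mathcal C=(0,1)\times B(0,r_0)$. A *system* is a family of sheets, 1-periodic in $s$, with these properties:

- It consists of one oscillating sheet defined everywhere, finitely many oscillating or flat sheets with $\bar D\subset\mathcal C$, and the translates of the latter.
- At each point of $\partial D$, the function $\varphi$ is strictly smaller than that of some sheet whose domain contains the point.
- The domains of the flat sheets have disjoint closures.

Its *envelope* $\varphi^*$ is the maximum of the sheets defined at each point. It is locally Lipschitz, and $\varphi\le\varphi^*$ near each $\bar D$.

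**Lemma 4.2.** *For every $\varepsilon_0>0$ there is a system such that $|\varphi^*|<\varepsilon_0$ for $|x|\le1$, the flat domains have diameter less than $\varepsilon_0$, and a flat sheet is maximal on a subset of $\mathcal C$ of measure greater than $(1-\varepsilon_0)|\mathcal C|$.*

*Proof.* Begin with the single sheet $\varepsilon_0|x|^2/2$. Let $O\subset\mathcal C$ be an open set, disjoint from the flat domains, on which one oscillating sheet $\varphi$ strictly exceeds all others. Steps 1–3 fill a fixed proportion of $O$ with new flat domains, changing the envelope arbitrarily little.

*Step 1: positivity in all directions.* Let $p_0\in O$ and $B(e_1)>0$ at $p_0$. Complete $e_1$ to an orthonormal basis, and put $l_j(s,x)=e_j\cdot(x+2s\nabla\varphi(p_0))$ for $j\ge2$. Then $l_j(X)=0$ at $p_0$. For large $K$, and in all sufficiently small closed cubes about $p_0$,
$$B(e)+2Kq\sum_{j\ge2}(e\cdot e_j)^2>0\ \text{ for all unit }e,\qquad K\sum_{j\ge2}l_j(X)^2<B(e_1).$$
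Let $0\le\chi\le1$ be supported in such a cube and equal to 1 on half of it. Subtract $\varepsilon^2K\chi\sum_{j\ge2}\cos(l_j/\varepsilon)$ from $\varphi$. This changes $q$ by $O(\varepsilon)$ and adds to $B(e)$ the quantity
$$K\chi\sum_{j\ge2}\cos(l_j/\varepsilon)\,[\,l_j(X)^2+4q(e\cdot e_j)^2]+O(\varepsilon).$$
So $B(e_1)$ stays positive. Where $\chi=1$ and all the cosines exceed $1/2$, we now have $B(e)>0$ for every $e$. By Vitali's theorem we can arrange this on an open set $O'\subset O$ with $|O'|\ge3^{1-m}|O|/5$.

*Step 2: a model.* Use coordinates $(\tau,\eta)$ in place of $(s,x)$. Define a radial function $\Gamma$ by
$$\Gamma(1)=0,\qquad r\Gamma'(r)=\kappa_0\,\chi_1(r)\chi_2(r/r_*),\qquad r_*<1/2.$$
The functions $\chi_1,\chi_2$ are smooth and monotone. We take $\chi_1=1$ on $[0,1/2]$ and $\chi_1=0$ on $[1,\infty)$, while $\chi_2=0$ near 0 and $\chi_2=1$ on $[1,\infty)$. For a small $\kappa_0>0$ independent of $r_*$,
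$$\Gamma'\ge0,\qquad\Gamma'\,(r\Gamma')'\ge-1/2.\tag{4.1}$$
As $r_*\to0$, the depth $L=-\Gamma(0)$ tends to infinity, while $\Gamma(r)$ is eventually constant for each fixed $r>0$.

On $W=\{|\tau|<1,\ |\eta|<1/2\}$ put
$$g_\pm=1+\tau+\tau^2-4\tau^4+K(e^{\pm\eta_1}-1+\eta_2^2+\dots+\eta_m^2)-L.$$
For a large fixed $K$ these sheets are oscillating. For small $r_*$ we have $g_\pm<\Gamma$ on $\partial W$. Indeed, at $\tau=\pm1$ and small $|\eta|$ we have $g_\pm<-L\le\Gamma$, and on the rest of $\partial W$ the function $\Gamma$ stays bounded as $L\to\infty$. Fix such an $r_*$.

The function $\max g_\pm-(1+\tau-L)$ is convex near the origin, with a strict minimum 0 there. Let $Z_\delta$ be its local sublevel sets. Fix $\delta>0$ so small that $\bar Z_{2\delta}\subset W$ and the flat function
$$g_0=1+\tau+\delta-L$$
exceeds $\Gamma$ on $\bar Z_{2\delta}$. Give $g_0$ the domain $Z_{\delta'}$, where $\delta<\delta'<2\delta$ and $|Z_\delta|>(1-\varepsilon_0/2)|Z_{\delta'}|$. Then $g_0$ exceeds $g_\pm$ and $\Gamma$ in $Z_\delta$, and is below $\max g_\pm$ on $\partial Z_{\delta'}$. Everything except $\delta'$ depends only on $m$.

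*Step 3: inserting the model.* Cover half of $O'$ by finitely many disjoint flow boxes of the field $X$, with closures in $O'$. Take them so small that in each one $q$ varies by a factor at most 2 and the flow maps are 2-bi-Lipschitz.

In a box with time interval $I$, consider the curves $\gamma'=-2\nabla\varphi(s,\gamma)$ that start from a lattice of spacing $5\varepsilon$. Keep those whose tubes $|x-\gamma(s)|\le\varepsilon$ stay in the box. These tubes are disjoint. In each of them replace $\varphi$ by
$$\tilde\varphi=\varphi+\varepsilon a(s)\Gamma(r),\qquad r=|x-\gamma(s)|/\varepsilon,\quad a(s)=\chi(s)\,q(s,\gamma(s))^{1/2}.$$
Here $\chi\in C_c^\infty(I)$, $0\le\chi\le1$, and $\chi=1$ on the middle half of $I$.

Put $\nu=\nabla\tilde\varphi-\nabla\varphi$, so $|\nu|=a\Gamma'$. The spatial part of $\tilde X$ is $\gamma'-2\nu+O(\varepsilon)$, and $\tilde q=q+|\nu|^2+O(\varepsilon)$. Since $m\ge2$, we can choose $e\perp x-\gamma(s)$. Direct differentiation gives
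$$\tilde B(e)=B(e)+O(|\nu|+\varepsilon)+\frac{4a\Gamma'}{\varepsilon r}\big[q+a^2\Gamma'(r\Gamma')'+O(\varepsilon)\big].$$
By (4.1) the bracket is at least $q/3$. For small $\varepsilon$ the last term therefore absorbs $O(|\nu|)$, and $\tilde\varphi$ is oscillating.

Now let $p_0=(s_0,\gamma(s_0))$, with $s_0$ in the middle half of $I$. Let $\ell$ be the affine function tangent to $\varphi$ at $p_0$, and put
$$\omega=q(p_0)^{1/2},\qquad\tau=\omega(s-s_0)/\varepsilon,\qquad\eta=\big(x-\gamma(s_0)+2(s-s_0)\nabla\varphi(p_0)\big)/\varepsilon.$$
The substitution $g\mapsto\ell+\varepsilon\omega g(\tau,\eta)$ multiplies $q$ by $\omega^2$ and $B$ by $\omega^3/\varepsilon$. So it preserves flat and oscillating sheets. On $\bar W$ we have $\tilde\varphi=\ell+\varepsilon\omega\Gamma(|\eta|)+O(\varepsilon^2)$. Hence the strict inequalities of Step 2 persist, and we may add the images of $g_+,g_-,g_0$ to the system.

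Do this in every tube, at times spaced by $3\varepsilon/\min\sqrt q$. The new flat domains fill at least $\theta|O|$, where $\theta>0$ depends only on $m$. Each new flat sheet is strictly maximal on a proportion greater than $1-\varepsilon_0/2$ of its domain. For small $\varepsilon$, the strict inequalities required of the older sheets persist.

*Step 4.* Adding arbitrarily small constants to the oscillating sheets, we may assume that any two of them agree only on a null set. This preserves all the properties above. Up to a null set, the complement of the flat domains in $\mathcal C$ is then a finite union of sets $O$ of the kind just treated. Each repetition of Steps 1–3 multiplies the measure of this complement by at most $1-\theta$. Finitely many repetitions prove the lemma. ∎

*Proof of Theorem 4.1.* Choose $r_0<r_1<r_2<r_3<r_4<1$ so that $c=0$ for $|x|\ge r_0$ and $1-r_0$ is small. Extend $c$ smoothly, with bounded derivatives, to all $t$, and by zero outside $\Omega$. We seek $w=e^{-k^2t}u(kt,x)$, so the relevant operator is
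$$P=k\partial_s-\Delta-k^2-c(s/k,x).$$

*Step 1: an eigenfunction near the boundary.* Let $\Theta$ be the zonal harmonic of degree $n$, equal to 1 at the pole. Put $\nu=n+m/2-1$ and let $k$ be the first positive zero of $J_\nu$. Then $k/n\to1$ as $n\to\infty$. Let $R(r)$ be the multiple of $r^{1-m/2}J_\nu(kr)$ with $R(r_2)=1$. The product $R\Theta$ is a Dirichlet eigenfunction with eigenvalue $k^2$.

The function $\varrho=r\,\partial_r\log J_\nu(kr)$ satisfies $r\varrho'=\nu^2-k^2r^2-\varrho^2$ and $\varrho(0)=\nu$. Hence $(\nu^2-k^2r_4^2)^{1/2}\le\varrho\le\nu$ on $(0,r_4]$. So for some $c_0>0$ and all large $n$,
$$R\le e^{-2c_0k}\ \text{ on }[0,r_1],\qquad R\ge e^{2c_0k}\ \text{ on }[r_3,r_4].$$
The equation for $R$ also gives $|R^{(j)}|\le C_jk^jR$ on $[r_0,r_4]$.

We shall need the bound
$$|\Theta|+|\Theta'|\ge c\,k^{2-m},\tag{4.2}$$
where the prime is the derivative in the polar angle $\vartheta$. To see it, put $\mathcal H=\Theta^2+\Theta'^2/(n(n+m-2))$. Gegenbauer's equation gives $-2(m-2)\mathcal H\cot\vartheta\le\mathcal H'\le0$ on $(0,\pi/2)$. Thus $\mathcal H\le1$, so $\Theta\ge1/2$ for $\vartheta\le c/n$. Moreover $\mathcal H\sin^{2(m-2)}\vartheta$ is nondecreasing. This proves (4.2), using symmetry for $\vartheta>\pi/2$.

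Take a system from Lemma 4.2 with $\varepsilon_0<c_0$ small. For $|x|\le r_4$ define
$$\mathcal E=e^{k\varphi^*}+R(\max(|x|,r_0)).$$
Then $\log\mathcal E$ is $Ck$-Lipschitz. Call a function *negligible* if its derivatives of order at most $N$ are $O(k^{-N}\mathcal E)$, where $N$ can be made as large as we wish by lengthening the expansions below. No other exponent of $k$ will depend on that length.

*Step 2: approximate solutions.* We have
$$P(ae^{k\Phi})=e^{k\Phi}\big[k^2(\Phi_s-\nabla\Phi\cdot\nabla\Phi-1)a+k(a_s-2\nabla\Phi\cdot\nabla a-a\Delta\Phi)-(\Delta+c)a\big].\tag{4.3}$$

For a flat sheet take $\Phi=\varphi$, so the first term vanishes. Solve the transport equations along straight lines for a finite expansion $a=1+k^{-1}a_1+\cdots$. Cut $ae^{k\varphi}$ off inside $D$, in a region where $\varphi<\varphi^*$ with a fixed gap. The result $u_D$ has $Pu_D$ negligible.

For an oscillating sheet and a center $p_0=(s_0,x_0)$, choose $e$ with $B(e)$ bounded below by a fixed positive constant. Put $\xi=\sqrt q\,e$ and $\Xi=(0,2\xi)$. Set $G=D^2\varphi-\delta_0I$, where $\delta_0=B(e)/(|X|^2+|\Xi|^2)$. Then $G(X,X)+G(\Xi,\Xi)=0$. This is exactly the condition for the existence of a real symmetric $G'$ with $G'X=G\Xi$ and $G'\Xi=-GX$. Prescribe at $p_0$
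$$\Phi=\varphi,\quad\nabla\Phi=\nabla\varphi+i\xi,\quad\Phi_s=\varphi_s+2i\xi\cdot\nabla\varphi,\quad D^2\Phi=G+iG'.$$
Since $(G+iG')(X-i\Xi)=0$, the eikonal expression in (4.3) vanishes at $p_0$ together with its first derivatives. Solving recursively for the Taylor coefficients that involve $s$, we obtain a polynomial $\Phi$ for which it vanishes to any prescribed order. Near $p_0$,
$$\operatorname{Re}\Phi\le\varphi-c|p-p_0|^2.$$

In the same way solve the transport equations to high order at $p_0$. Do so for the $m+1$ initial values $a(s_0,x)=1$ and $a(s_0,x)=(x-x_0)_j$. Cut $\operatorname{Re}(ae^{k\Phi})$ off at distance $k^{-1/3}$ from $p_0$. This gives $m+1$ *beams* $b$, with $Pb$ negligible and $|\partial^\alpha b|\le C_\alpha k^{|\alpha|}e^{k\varphi^*}$. By compactness and periodicity, all constants are uniform.

For each oscillating sheet, use as centers the points of $k^{-2}\mathbb Z^{1+m}$ within distance $(m+1)k^{-2}$ of $D\cap\{|x|\le r_3\}$. Let $\chi_0$ be a radial cutoff, equal to 0 for $|x|\le r_0$ and to 1 for $|x|\ge r_1$. Put
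$$u=\chi_0R\Theta+\sum_{D\ \rm flat}\pm u_D+k^{-2m-3}\sum_b\omega_b\,b,\tag{4.4}$$
where the $\omega_b$ are independent and uniform in $[-1,1]$. At most $Ck^{2m+2}$ beams are nonzero at any point. So the last term is $O(k^{-1}e^{k\varphi^*})$ and its gradient is $O(e^{k\varphi^*})$. Moreover $Pu$ is negligible, and it vanishes for $|x|\ge(r_3+r_4)/2$.

Wherever a flat sheet is maximal, $u=\pm e^{k\varphi^*}(1+O(1/k))$. Before applying Lemma 4.2, approximate $\varsigma$ in measure by a sign function that is constant on finitely many boxes. Give each $u_D$ the sign of that function at a point of $D$, with $t=s/k$. If $1-r_0$ and $\varepsilon_0$ are small and $k$ is large, then $u(kt,x)$ has the sign $\varsigma$ outside a set of measure less than $\varepsilon$. The remaining steps preserve the signs on the set where flat sheets are maximal.

*Step 3: degenerate zeros.* Put $F=(u,\nabla u)/\mathcal E$. For large $k$ it is $k^3$-Lipschitz. At a point $p$ with $|x|\le r_4$ there are three cases.

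(i) $R\ge k^{m-1}e^{k\varphi^*}$. Then $|x|>r_1$, and (4.2) gives $|F|\ge ck^{2-m}$. This case includes all points with $|x|\ge r_3$.

(ii) A flat sheet is maximal at $p$. Then $|F|\ge1/4$.

(iii) Otherwise an oscillating sheet is maximal, and $\mathcal E\le2k^{m-1}e^{k\varphi^*}$. Take the $m+1$ beams of that sheet at the nearest center, and divide their values and gradients at $p$ by $e^{k\varphi^*}$. The first beam has value $1+O(k^{-1})$ and gradient $O(k)$. The others have value $O(k^{-2})$ and gradient $e_j+O(k^{-1})$, where $e_j$ is the standard basis. The determinant of these vectors is $1+O(k^{-1})$. Conditioning on the other coefficients, we see that $F(p)$ has a density bounded by $k^{C_1}$, with $C_1=C_1(m)$.

Let $\delta\le k^{-m}$. The expected measure of $\{|F|\le2\delta\}\cap\{-2\le s\le kT+2\}$ is therefore at most $k^{C_1+2}\delta^{m+1}$. Fix an outcome satisfying this bound, and put
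$$Z=\{|F|\le\delta\}\cap\{-1\le s\le kT+1\}.$$
Balls of radius $\delta k^{-3}$ about the points of a $\delta$-separated subset of $Z$ are disjoint and lie in $\{|F|\le2\delta\}$. So such a subset has at most $k^{C_2}$ points, where $C_2\ge m$ depends only on $m$. We make the choice $\delta=k^{-C_2-2}$.

Take closed balls of radius $3\delta$ about a maximal $\delta$-separated subset. Whenever two balls meet, replace them by one that contains both and whose radius is at most the sum of theirs. We end with disjoint balls $B_i$, of radius at most $3k^{-2}$, that cover the $2\delta$-neighborhood of $Z$. On each of them $\mathcal E$ is comparable to a constant.

Let $\chi_i\in C_c^\infty(B_i)$ equal 1 on the concentric ball whose radius is smaller by $\delta$, with $|\partial^\alpha\chi_i|\le C_\alpha\delta^{-|\alpha|}$. Let $v_i$ be the forward solution in $\mathbb R^{1+m}$ of $Pv_i=\chi_iPu$. The time interval involved has length at most $6k^{-2}$. So the maximum principle, applied to the differentiated equations, shows that $v_i$ is negligible on $B_i$. Replace $u$ by $u-\sum\chi_iv_i$.

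For $0\le s\le kT$, the error $Pu$ is still negligible and now vanishes near $Z$. Off $Z$ we have $|(u,\nabla u)|\ge\delta\mathcal E/2$ for $|x|\le r_4$.

*Step 4: an exact solution.* Put
$$g=\frac{Pu}{2(u^2+|\nabla u|^2)},$$
with $g=0$ near $Z$ and for $|x|\ge r_4$. This function is smooth, and any prescribed number of its derivatives are $O(k^{-N}/\mathcal E)$, with $N$ as large as we wish. Expanding $P(gu^2)$, we find $P(u+gu^2)=uW$, where
$$W=2gu+u(kg_s-\Delta g)-4\nabla g\cdot\nabla u+2g(ku_s-\Delta u)-(k^2+c)gu.$$
Thus $\tilde u=u(1+gu)$ solves $P\tilde u=V\tilde u$, with $V=W/(1+gu)$. It has the same sign as $u$, and it equals $R\Theta$ near the boundary. For large $N$ and $k$, the function $V(kt,x)$ has $C^l$ norm less than $\varepsilon$. Take $w=e^{-k^2t}\tilde u(kt,x)$. ∎

**5. The maximum principle.** We say that the control *acts up to time $T$* if, for every $t<T$, the function $v\mapsto f(s,x,\bar y(s,x),v)$ is nonconstant for $(s,x)$ in a subset of $(t,T)\times\Omega$ of positive measure. For $f=g(t,x,y)+1_\omega(x)u$, with $U\subset\mathbb R$ bounded, this only requires that $|\omega|>0$ and that $U$ contain two points.

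**Theorem 5.1.** *Let $m=1$, let the assumptions of §1 hold, and let $Y\subset E$ be arbitrary. Let $\bar u$ be optimal or time optimal, and suppose the control acts up to time $T$. Then $\bar u$ has a multiplier $(\mu,z)$, with $\mu=0$ in the time optimal case. Given any closed convex $Y_0$ with $\bar y(T)\in Y_0\subset Y$, the multiplier can be chosen to satisfy* (2.3).

*Proof.* By Theorem 2.1 it suffices to verify (C). If (C) fails, there are $t\in(T/2,T)$ and triples in $\mathcal A$ with $N+d_1\le1$ and $\|z_n(t)\|_\infty\to\infty$.

Subtract from $z_n$ the solution of the same equation with final value 0, which is uniformly bounded. The difference $w_n$ solves the homogeneous equation, and $w_n(T/2)$ is bounded. By smoothing, $\|w_n(t')\|_{L^2}\to\infty$ for any fixed $t'\in(t,T)$.

We bring this equation to the form of Theorem 3.1. Reverse time and use the space variable $\int a_{11}^{-1/2}dx$. In the Robin case, multiply by a fixed positive function so that the boundary condition becomes Neumann's. Then extend periodically by odd or even reflection, and rescale. In the original interval these operations preserve signs and change measures by bounded factors.

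Since the control acts up to time $T$, there are $\delta>0$ and a set $G\subset(t',T)\times\Omega$ of positive measure on which either $\gamma_1\ge\delta$ throughout or $\gamma_1\le-\delta$ throughout. Apply Theorem 3.1 to $-w_n$ in the first case and to $w_n$ in the second. For every $L$ and all large $n$, we get $-H_1\ge\delta L-C$ on a subset of $G$ whose measure is bounded below independently of $L$. This contradicts $d_1\le1$. ∎

**Theorem 5.2.** *Let $\Omega$ be the unit ball in $\mathbb R^m$, $m\ge2$, and let $T>0$. There are $c\in C^\infty([0,T]\times\bar\Omega)$, arbitrarily close to 0 in $C^\infty$, and $y^1\in E$ for which the problem*
$$\text{minimize}\int_Qu^2\quad\text{subject to}\quad y_t=\Delta y+cy+u,\quad y|_{\partial\Omega}=0,\quad|u|\le1,\quad y(0)=0,\quad y(T)=y^1$$
*has a unique optimal control, and this control has no multiplier. More strongly, if $\mu\ge0$ and a continuous $z$ satisfy* (1.4) *on a nonempty open subset of $Q$, then $\mu=0$ and $z=0$ on that subset.*

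*Proof.* Let $\mathcal P$ be the closure in $C^\infty$ of the potentials that vanish near the lateral boundary. Let $\mathcal S$ be the set of measurable functions $Q\to\{-1,1\}$, with the $L^1$ metric. Both spaces are complete. Let $\mathcal G_n\subset\mathcal P\times\mathcal S$ consist of the pairs $(c,\bar u)$ for which some Dirichlet solution of $-z_t=\Delta z+cz$, with $z(T)\in L^2$, satisfies
$$\int_Q(\bar uz)^+<1/n,\qquad|\{|z|\le1\}|<1/n.\tag{5.1}$$
Keeping $z(T)$ fixed, we see that $\mathcal G_n$ is open.

It is also dense. Apply Theorem 4.1 with time reversed and $\varsigma=-\bar u$. After a small change of $c$, we get a solution $z$ with $|\{\bar uz\ge0\}|$ as small as we like. Reverse the sign of $\bar u$ where $\bar uz>0$, and multiply $z$ by a large constant. This gives (5.1).

For each ball in a countable base of $Q$, the pairs for which $\bar u$ is not a.e. constant on that ball also form an open dense set. By Baire's theorem, a residual set of pairs lies in all these sets and in every $\mathcal G_n$. Choose such a pair with $c$ small, and put $y^1=\bar y(T)$.

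Let $v$ be any admissible control that reaches $y^1$, and let $z$ satisfy (5.1). By duality, $\int z(v-\bar u)=0$. Since $v-\bar u=-\bar u|v-\bar u|$, this gives
$$\int_Q|z|\,|v-\bar u|=2\int_Q(\bar uz)^+|v-\bar u|\le4/n.$$
Hence $\int_Q|v-\bar u|\le6/n$ for every $n$. So $\bar u$ is the only feasible control, and it is optimal.

Condition (1.4) says that $\bar u=\pm1$ minimizes $\mu v^2+zv$ over $[-1,1]$, that is, $\bar uz\le-2\mu$. Both values of $\bar u$ occur with positive measure in every ball. By continuity, $2\mu\le z\le-2\mu$ throughout the open set. Therefore $\mu=0$ and $z=0$ there. ∎

**6. Final remarks.** For $m=1$ and nonlinear terms of the form (1.1), Theorem 5.1 settles the point target problem left open in [F1, §6], including the time optimal case. No maximal regularity estimate is needed. The price is that $z$ may be unbounded at $T$, so transversality takes the limiting form (2.3). For large convex targets, Proposition 2.2 restores the final value in $E^*$.

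Theorem 3.1 yields a one-sided observability inequality. For $G\subset(0,\tau_0)\times(0,1)$ of positive measure, normalization and contradiction give
$$\|w(\tau_0)\|\le C\Big(\|w(\tau_1)\|+\int_Gw^+\Big).$$
In the example of Theorem 5.2 the two-sided inequality of [WZ] holds, and the control acts everywhere. So neither property can replace the restriction $m=1$.

Two restrictions remain. The nonlinear terms in [F1] may be nonlocal or depend on $\nabla y$, and we have not treated those. The potential in Theorem 5.2 depends on time, so the autonomous time optimal problem for $m\ge2$ is not decided here.

**References**

[BT] C. BARDOS and L. TARTAR, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973) 10–25.

[DF] H. DONNELLY and C. FEFFERMAN, Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988) 161–183.

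[F1] H. O. FATTORINI, Optimal control problems for distributed parameter systems governed by semilinear parabolic equations in $L^1$ and $L^\infty$ spaces, in *Optimal Control of Partial Differential Equations*, Springer (1991).

[F2] H. O. FATTORINI, *Infinite Dimensional Optimization and Control Theory*, Cambridge University Press (1999).

[F3] H. O. FATTORINI, Existence of singular extremals and singular functionals in reachable spaces, J. Evol. Equ. 1 (2001) 325–347.

[F4] H. O. FATTORINI, *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*, North-Holland (2005).

[FPZ] C. FABRE, J.-P. PUEL and E. ZUAZUA, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh A 125 (1995) 31–61.

[H] L. HÖRMANDER, *Linear Partial Differential Operators*, Springer (1963).

[KW] K. KUNISCH and L. WANG, Time optimal control of the heat equation with pointwise control constraints, ESAIM COCV 19 (2013) 460–485.

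[LLZ] X. LIU, Q. LÜ and X. ZHANG, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.

[LLZZ] X. LIU, Q. LÜ, H. ZHANG and X. ZHANG, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[LSU] O. A. LADYZHENSKAYA, V. A. SOLONNIKOV and N. N. URAL'CEVA, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc. (1968).

[LY] X. LI and J. YONG, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser (1995).

[OA] OPENAI, Smooth counterexamples to Yau's nodal upper bound in dimensions three and four, preprint (2026).

[WWXZ] G. WANG, L. WANG, Y. XU and Y. ZHANG, *Time Optimal Control of Evolution Equations*, Birkhäuser (2018).

[WZ] M. WANG and C. ZHANG, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

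[Z] X. ZHU, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.
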